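# Adaptive maximization of nonlinear social welfare

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policymaker repeatedly sets a tax and sees only whether each individual buys. Cesa-Bianchi, Colomboni and Kasy showed that regret grows like $T^{2/3}$ when social welfare is linear in private utility. We ask how this rate depends on the policymaker's distributional objective, a nondecreasing function $W$ of utility. Under mild conditions we determine minimax regret, stochastic and adversarial, up to a factor $(\log T)^{1/3}$. It is given by an explicit formula measuring how well $W$ is approximated in $L^1$ by functions with a square-integrable derivative.

Inequality aversion leaves the exponent at $2/3$. For the Foster–Greer–Thorbecke poverty index of order $\alpha$, the exponent is $\max\{2/3,\,3/(4+\alpha)\}$. The poverty headcount, at $3/4$, is the hardest of all objectives. We also show that the $T^{1/2}$ rate available when welfare is concave in the tax relies on linearity: smooth curvature in $W$ raises it to $T^{2/3}$.

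## 1 Introduction

Suppose that a government adjusts a tax over time in response to observed purchases. It values revenue, and it values the utility of taxpayers, which it never observes. Governments disagree about how utility should count. One adds it up, another favors the worst off, and a third counts the people below a poverty line. All three have access to the same data. Do some of them have to pay more to learn their optimal policy?

Cesa-Bianchi, Colomboni and Kasy (2023), henceforth CCK, solved the problem of the first government. In their model a unit of private surplus has a constant social value $\lambda<1$, and minimax regret is $T^{2/3}$ up to a logarithm. We keep their individuals, policies and feedback, and let a surplus of $u$ have social value $W(u)$.

**Why nonlinear welfare?** Distributional judgments are usually expressed through the shape of $W$. Concavity expresses inequality aversion (Atkinson, 1970). Poverty indices (Foster, Greer and Thorbecke, 1984) can have a jump, a cusp or a kink at the poverty line, and have served as objectives for optimal taxation (Kanbur, Keen and Tuomala, 1994).

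The shape of $W$ also determines which experiments are informative. With linear $W$, private welfare is an integral of demand, so one exploratory observation is informative about many taxes. With a poverty line $\ell$, the headcount at the tax $x$ depends on demand at the single point $x+\ell$. Each candidate tax then needs its own costly experiment.

**Lower and upper bounds on regret.** We show that minimax regret is, up to a factor of order $(\log T)^{1/3}$,

$$
T^{2/3}+\inf_F\Big\{T\int_J|W-F|+T^{2/3}\Big(\int_J (F')^2\Big)^{1/3}\Big\}.
$$

Here $J$ is an interval containing the irregular part of $W$, which may have any combination of jumps, cusps and singular components. The formula applies to each fixed $W$ at each horizon.

The lower bound uses preferences with a bounded density. The main difficulty in the upper bound is that preferences may instead concentrate exactly where $W$ and its approximation $F$ differ. We show that exploring uniformly along the *graph* of the demand curve removes this difficulty.

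**Inequality and poverty.** For concave $W$ the formula gives $T^{2/3}$, even if the weight on the worst off is unbounded. For the standard poverty indices it gives every exponent between $2/3$ and $3/4$.

**Concave social welfare.** CCK obtain regret of order $T^{1/2}$, up to logarithms, when expected welfare is concave in the tax. We show that smooth curvature in $W$, however slight, raises this rate to $T^{2/3}$.

**Roadmap.** Section 2 describes the model. Section 3 gives the main bounds, and Section 4 treats concave social welfare. Section 5 evaluates the formula for inequality and poverty objectives, and Section 6 concludes. All proofs are in Appendix A.

### 1.1 Background and literature

**Pricing and taxation.** The closest work is CCK. Kleinberg and Leighton (2003) treat the case $W=0$, and we use their device of hiding a perturbation in a flat objective. Zhang et al. (2023) study threshold policies with more general rewards, which are observed. Cesa-Bianchi, Cesari, Colomboni, Fusco and Leonardi (2023) prove a $T^{3/4}$ lower bound in bilateral trade by giving many candidate prices separate costly probes. The same mechanism drives our headcount case.

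**Distributional objectives.** Kitagawa and Tetenov (2021), Kock, Preinerstorfer and Veliyev (2022), and Pardeshi, Foubert and Singh (2026) learn policies for nonlinear objectives when individual outcomes are observed. Bachoc, Cesari and Colomboni (2026) study objectives between fairness and efficiency in bilateral trade.

**Partial monitoring.** Finite games have regret $0$, $T^{1/2}$, $T^{2/3}$ or $T$ (Bartók et al., 2014). Lattimore (2022) characterizes the exponent for finitely many actions and infinitely many outcomes through an information ratio, and constructs games with every exponent in $[1/2,1]$. Our game has a continuum of actions, and we compute its regret explicitly.

**Borrowed techniques.** Our algorithm is an instance of exploration by optimization (Lattimore and Szepesvári, 2020; Lattimore and György, 2021; Foster et al., 2022; Xu and Zeevi, 2023). This method reduces the problem to bounding a decision-estimation coefficient (Foster et al., 2021). The reduction is known, and our contribution is the bound. Its proof uses inverse gap weighting (Abe and Long, 1999) and Minty's (1962) parametrization of a monotone graph, which Ai, Simchi-Levi and Zhong (2026) applied to contract design. The duality in our lower bound follows the approach of Donoho and Liu (1991) to estimating linear functionals.

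## 2 Setup

Individual $i=1,\dots,T$ has an unknown willingness to pay $v_i\in[0,1]$. The policymaker posts a tax $x_i\in[0,1]$, possibly at random, and observes only $y_i=\mathbf 1(v_i\ge x_i)$. Social welfare in that period is $U(x_i,v_i)$, where

$$
U(x,v)=x\,\mathbf 1(v\ge x)+W(v-x).
$$

The *welfare function* $W:\mathbb R\to[0,\infty)$ is known, nondecreasing and right-continuous. It is zero on $(-\infty,0]$ and constant on $[1,\infty)$. CCK take $W(u)=\lambda u$ on $[0,1]$. For every $W$, welfare is one-sided Lipschitz:

$$
U(x,v)\le U(x',v)+(x-x')\qquad\text{for }x'\le x. \tag{1}
$$

**Notation.** A distribution on $[0,1]$ has demand function $G(z)=\mathbb P(v\ge z)$. For a bounded Borel function $g$, write

$$
P_g(x)=\int g(x+u)\,dW(u),\qquad U_g(x)=x\,g(x)+P_g(x).
$$

Expected welfare is then $\mathbb E\,U(x,v)=U_G(x)$. Positive constants $c,C$ may change from line to line. They depend on $W$ and on the objects in the assumptions below, but never on $T$ or on the algorithm.

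### 2.1 Regret

Adversarial and stochastic minimax regret are

$$
\mathcal R_T^{\rm adv}=\inf\,\sup_{v_1,\dots,v_T}\sup_x\ \mathbb E\sum_{i\le T}\big[U(x,v_i)-U(x_i,v_i)\big],
$$

$$
\mathcal R_T^{\rm st}=\inf\,\sup_{G}\sup_x\ \mathbb E\sum_{i\le T}\big[U_G(x)-U_G(x_i)\big].
$$

The infima are over algorithms. In the second line the $v_i$ are i.i.d. with demand $G$. Averaging over sequences gives $\mathcal R_T^{\rm st}\le\mathcal R_T^{\rm adv}$.

### 2.2 Roughness of the welfare function

Fix a compact interval $J$ of positive length. Let $H^1(J)$ be the space of absolutely continuous functions on $J$ with a square-integrable derivative. For $F\in H^1(J)$, put

$$
L(F)=\int_J|W-F|,\qquad V(F)=\int_J(F')^2,
$$

and define

$$
\Phi_T(W,J)=\inf_{F\in H^1(J)}\big\{T\,L(F)+T^{2/3}V(F)^{1/3}\big\}.
$$

This is a variant of the $K$-functional of approximation theory. The term $L$ plays the role of a bias and $V$ that of a variance.

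The lower bound requires that taxation can be worthwhile. If $W(u)=u$, for instance, a zero tax is always optimal and there is nothing to learn.

**Assumption 1.** For some $a\in(0,1/2]$, $\ \sup_{0\le t\le a}\,[W(t+a)-W(t)]<a$.

For linear $W$ this is exactly CCK's condition $\lambda<1$. For concave $W$ it says that $W(1/2)<1/2$.

The upper bound requires that $J$ contain the irregular part of $W$.

**Assumption 2.** There are a compact interval $J'$ in the interior of $J$ and a nonincreasing integrable function $\psi\ge0$ on $(0,1]$ such that $dW\le\psi(u)\,du$ on $(0,1]\setminus J'$.

This holds if $W$ is concave or Lipschitz to the left of $J'$ and Lipschitz to its right. It holds for every $W$ if $J=[-1,2]$.

### 2.3 Comparison to related learning problems

**Table 1.** Minimax regret, up to logarithms.

| Welfare function | Any demand | Concave $U_G$ |
|---|---|---|
| Linear (CCK) | $T^{2/3}$ | $T^{1/2}$ |
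| Smooth and nonlinear | $T^{2/3}$ | $T^{2/3}$ |
| Poverty index, $\alpha\ge1/2$ | $T^{2/3}$ | at most $T^{2/3}$ |
| Poverty index, $0<\alpha<1/2$ | $T^{3/(4+\alpha)}$ | at most $T^{2/3}$ |
| Poverty headcount | $T^{3/4}$ | at most $T^{2/3}$ |

*Notes:* The middle column covers both the stochastic and the adversarial setting. The last column covers the stochastic setting. Sections 4 and 5 give the precise conditions.

CCK compare learning problems by whether the objective is one-sided Lipschitz, and whether it depends on demand only at the posted price. Every row of Table 1 has the first property and lacks the second, so these two properties do not determine the rate.

If realized welfare were observed, (1) and a bandit algorithm on a grid would give regret $T^{2/3}$, up to logarithms, for every $W$. Any excess over the exponent $2/3$ is therefore caused by utility being unobserved.

## 3 Stochastic and adversarial regret bounds

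### 3.1 Lower bound

**Theorem 1 (Lower bound on regret).** *Suppose that Assumption 1 holds, and let $J\subset(0,1-a)$. Then, for all $T\ge1$,*

$$
\mathcal R_T^{\rm st}\ \ge\ c\,\big(T^{2/3}+\Phi_T(W,J)\big).
$$

**Sketch of proof.** We construct a demand function under which a whole interval of taxes is optimal. We draw $\theta$ from that interval and add a multiple of $h(\cdot-\theta)$ to demand, where $h$ is a 1-Lipschitz function supported in $J$. This raises welfare at $\theta$ in proportion to $\int h\,dW$.

The perturbation can be seen only at taxes that are suboptimal by a constant, and locating it takes of order $\|h\|_2^{-2}$ observations there. Regret is thus at least of order $\min\{\|h\|_2^{-2},\,T\int h\,dW\}$. Choosing the best $h$ is the convex dual of choosing the best $F$.

### 3.2 An algorithm that achieves the lower bound

Fix an integer $K\ge1$ and put $\varepsilon=1/K$. The *candidate* taxes are $\mathcal X=\{0,\varepsilon,\dots,1\}$. For integers $1\le j\le KW(1)$, let $w_j=\min\{u:W(u)\ge j\varepsilon\}$. The algorithm posts taxes from the larger set

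$$
\mathcal Z=\mathcal X\cup\big(\{x+w_j:\ x\in\mathcal X,\ 1\le j\le KW(1)\}\cap[0,1]\big).
$$

It keeps a distribution $q$ on $\mathcal X$. In each period it chooses a distribution $\pi$ on $\mathcal Z$, together with an updated distribution $Q_{z,y}$ on $\mathcal X$ for each possible observation $(z,y)$. It evaluates these choices by

$$
\Lambda(\pi,Q;q)=\max_{x\in\mathcal X,\ v\in\mathcal Z}\ \sum_{z\in\mathcal Z}\pi(z)\Big[U(x,v)-U(z,v)-\frac1\eta\log\frac{Q_{z,\mathbf 1(v\ge z)}(x)}{q(x)}\Big].
$$

This is the worst-case regret against a candidate, net of the gain in that candidate's log weight.

> **Algorithm 1 (Optimized Exploration for Social Welfare).** Given $K$ and $\eta>0$, let $q_1$ be uniform on $\mathcal X$. For $i=1,\dots,T$:
>
> 1. Among distributions with full support, choose $(\pi,Q)$ minimizing $\Lambda(\pi,Q;q_i)$ to within $\varepsilon$.
> 2. Post $x_i\sim\pi$ and observe $y_i$.
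> 3. Set $q_{i+1}=Q_{x_i,y_i}$.

Step 1 is a convex program in the $O(K^3)$ variables $\pi(z)$ and $\pi(z)Q_{z,y}(x)$, because $(p,r)\mapsto p\log(p/r)$ is jointly convex.

**Theorem 2 (Adversarial upper bound on regret).** *Suppose that Assumption 2 holds. For each $T\ge2$ and $F\in H^1(J)$ there are $K$ and $\eta$ for which the regret of Algorithm 1, on every sequence $v_1,\dots,v_T$, is at most*

$$
C\Big(T\,L(F)+T^{2/3}\big[(1+V(F))\log T\big]^{1/3}\Big).
$$

*The constant does not depend on $F$.*

**Corollary 1 (Minimax regret).** *If Assumptions 1 and 2 hold with $J\subset(0,1-a)$, then for all $T\ge2$,*

$$
c\big(T^{2/3}+\Phi_T(W,J)\big)\le\mathcal R_T^{\rm st}\le\mathcal R_T^{\rm adv}\le C(\log T)^{1/3}\big(T^{2/3}+\Phi_T(W,J)\big).
$$

**Where to explore.** It is not enough to replace $W$ by $F$ and explore uniformly, as CCK's Tempered Exp3 does. When valuations have atoms, the resulting bias can be as large as $\sup|W-F|$.

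Our proof instead explores uniformly in the coordinate $z+1-\bar G(z)$, where $\bar G$ is a reference demand function. Steep parts of demand then receive more observations. Lemma 3 shows that if another demand function is close to $\bar G$ in mean square under this design, their difference lies below a *1-Lipschitz* function with small $L^2$ norm. These are the perturbations used in the lower bound, which is why the two bounds agree.

## 4 Stochastic regret bounds for concave social welfare

Suppose now that valuations are i.i.d. and that $U_G$ is known to be concave on $[0,1]$. For linear $W$, the slope $U_G'(x)=(1-\lambda)G(x)+xG'(x)$ depends only on demand near $x$, and CCK's Dyadic Search attains regret $T^{1/2}$ up to logarithms. For twice differentiable $W$, the slope is

$$
U_G'(x)=(1-W'(0))\,G(x)+xG'(x)-\int_x^1G(z)\,W''(z-x)\,dz .
$$

Even the direction of a small reform now depends on demand at much higher taxes.

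**Theorem 3 (Lower bound on regret for the concave case).** *Let $W$ be twice continuously differentiable on $[0,1]$, with $W'<1$, and not linear on $[0,1/2]$. For every algorithm and every $T$ there is a demand function $G$ with concave $U_G$ under which regret is at least $c\,T^{2/3}$.*

**Theorem 4 (Upper bound on regret for the concave case).** *For every $W$ and $T\ge2$ there is an algorithm with regret at most $C\,T^{2/3}\log T$ whenever $U_G$ is concave.*

## 5 Inequality and poverty

The Foster–Greer–Thorbecke index with poverty line $\ell\in(0,1)$, order $\alpha\ge0$ and weight $\beta>0$ corresponds to

$$
W_\alpha(u)=\beta\big[1-(1-u/\ell)^\alpha\,\mathbf 1(u<\ell)\big],\qquad u\ge0.
$$

The headcount is $\alpha=0$ and the poverty gap is $\alpha=1$.

**Corollary 2 (Rates for particular objectives).** *The following hold for both stochastic and adversarial minimax regret.*

1. *For every $W$, regret is $O(T^{3/4}(\log T)^{1/4})$.*
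2. *If $W$ is concave or Lipschitz on $[0,1]$, regret is $O(T^{2/3}(\log T)^{1/3})$. Under Assumption 1 it is at least $cT^{2/3}$.*
3. *If $W=W_\alpha$ and $\alpha\beta<\ell$, regret is $T^{\max\{2/3,\ 3/(4+\alpha)\}}$ up to logarithms.*
4. *Suppose that Assumption 1 holds and $J\subset(0,1-a)$. If $W$ jumps in the interior of $J$, regret is at least $cT^{3/4}$. If $W$ does not agree almost everywhere on $J$ with an element of $H^1(J)$, regret divided by $T^{2/3}$ tends to infinity.*

Every nonzero $W$ can also be read as a headcount. Suppose that individuals start at a random, unobserved distance below the poverty line, independent of their willingness to pay. The weighted probability of escaping poverty is then a multiple of the distribution function of that distance, and this function is $W$. Under Assumption 1, a bounded density of initial incomes gives the exponent $2/3$. An interior mass point, such as one created by a flat benefit, gives $3/4$.

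## 6 Conclusion

The cost of learning an optimal tax depends on the objective as well as on the data. Inequality aversion does not change the worst-case exponent, although it removes the gain from knowing that welfare is concave in the tax. Sharp poverty lines raise the exponent, to at most $3/4$.

Two gaps remain. Our main bounds differ by $(\log T)^{1/3}$, as do those of CCK. They also need not match when the irregular part of $W$ accumulates at zero or reaches $[1-a,1]$.

## Appendix A. Proofs

We use the following case of Sion's (1958) theorem. Let a real function be continuous and concave in a variable ranging over a compact convex set, and continuous and convex in a variable ranging over a convex set, both in topological vector spaces. Then the maximum over the first variable and the infimum over the second can be interchanged.

We also use the chain rule for relative entropy, Pinsker's inequality, and the Bernoulli bounds

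$$
2(p-q)^2\le \mathrm{KL}(p,q)\le\frac{(p-q)^2}{q(1-q)}.
$$

### A.1 Theorem 1 (Lower bound on regret)

**A demand function with an interval of optimal taxes.**

**Lemma 1.** *Under Assumption 1, for every sufficiently small $\delta>0$ there are $\kappa>0$ and a demand function $G_0$ with the following properties. It has a bounded density, which is at least $2\kappa$ on $[a-\delta,1]$. The function $U_{G_0}$ is continuous, is maximized at every point of $A=[a-\delta,a]$, and is strictly smaller on $(a,1]$.*

*Proof.* These properties survive rescaling, so we construct a finite measure and normalize it at the end. If $f$ is a bounded density with tail $G(z)=\int_z^1f$, then $U_G$ is Lipschitz and, by Fubini's theorem,

$$
U_G'(x)=G(x)-xf(x)-P_f(x)\quad\text{a.e.} \tag{2}
$$

Let $m_0<a$ be the supremum in Assumption 1, and fix $b\in(m_0,a)$. Choose $\sigma>0$ so small that

$$
b+\sigma<a,\qquad \sigma<ab,\qquad 2c_0:=b-m_0-\sigma W(1)>0.
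$$

Let $f_1=\mathbf 1_{[a,a+b]}+\sigma\mathbf 1_{[a,1]}$, with tail $G_1$. By (2), $2c_0\le U_{G_1}'\le1$ a.e. on $[0,a]$.

On $(a,a+b)$, revenue $xG_1(x)$ has derivative at most $b+\sigma-a<0$. On $[a+b,1]$, revenue is at most $\sigma<aG_1(a)$. Since $P_{G_1}$ is nonincreasing, $U_{G_1}(x)<U_{G_1}(a)$ for all $x>a$.

We now add a density $p$ supported in $A$, with tail $G_p$. Let $\varphi$ be a Borel version of $U_{G_1}'$ on $A$ with values in $[2c_0,1]$, and consider the equation

$$
p(x)=\frac1x\Big[\varphi(x)+\int_x^ap-P_p(x)\Big],\qquad x\in A.
$$

On bounded Borel functions, the linear part of the right side has norm at most $(\delta+W(\delta))/(a-\delta)$, which tends to $0$ with $\delta$. For small $\delta$ there is therefore a solution, uniformly close to $\varphi(x)/x$, and it satisfies $c_0\le p\le2/a$. By (2), $U_{G_1+G_p}$ is constant on $A$. On $[a,1]$ it equals $U_{G_1}$.

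It remains to consider $x=a-\delta-d$ with $d>0$. Moving from $a-\delta$ to $x$ lowers $U_{G_1}$ by at least $2c_0d$, and lowers the revenue from $p$. It raises $P_{G_p}$ by at most

$$
\tfrac2a\min(d,\delta)\,W(d+\delta)\ \le\ \tfrac2a\,d\,\max\big\{W(\sqrt\delta+\delta),\ \sqrt\delta\,W(1)\big\},
$$

where we have distinguished $d\le\sqrt\delta$ from $d>\sqrt\delta$. For small $\delta$ this is less than $2c_0d$. Normalizing $f_1+p$ proves the lemma. ∎

**The dual form of the approximation problem.**

**Lemma 2.** *Let $\mathcal H$ be the set of nonnegative 1-Lipschitz functions on $\mathbb R$ that vanish outside $J$. For every $n>0$,*

$$
\inf_F\Big\{L(F)+\frac{V(F)}{4n}\Big\}=\sup_{h\in\mathcal H}\Big\{\int h\,dW-n\|h\|_2^2\Big\}.
$$

*Proof.* Write $L(F)=\max_s\int_Js\,(F-W)$, where $s$ ranges over the unit ball of $L^\infty(J)$. This ball is weak-* compact, so we may interchange the maximum and the infimum.

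Adding constants to $F$ shows that the inner infimum is $-\infty$ unless $\int_Js=0$. In that case $s=h'$ for a 1-Lipschitz function $h$ vanishing outside $J$, and integration by parts gives

$$
\int_Jh'(F-W)=\int h\,dW-\int_JhF'. \tag{3}
$$

The infimum of $-\int hF'+V(F)/(4n)$ is $-n\|h\|_2^2$. Finally, replacing $h$ by its positive part does not decrease the resulting objective. ∎

**A family of perturbations.** Write $J=[u_0,u_1]$ and apply Lemma 1 with $\delta\le u_0/2$. Fix an algorithm, and let $R$ be its worst-case stochastic regret.

Let $h\ge0$ be 1-Lipschitz and supported either in $[-\delta/6,\delta/6]$ or in $J$. Draw $\theta$ uniformly from the middle third of $A$, and set

$$
G_\theta=G_0+\kappa\,h(\cdot-\theta),\qquad D_\theta=U_{G_\theta}-U_{G_0}\ge0 .
$$

The perturbation is supported in $[a-5\delta/6,\,a+u_1]$. Each $G_\theta$ is a demand function with density at least $\kappa$ on $[a-\delta,1]$. It is therefore bounded away from $0$ and $1$ wherever it differs from $G_0$.

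Let $\mathbb P_0$ and $\mathbb P_\theta$ be the laws of the observed history under $G_0$ and $G_\theta$. Let $N$ be the expected number of periods, under $\mathbb P_0$, in which the tax lies in the union of the supports of the perturbations. Write $\mathbb E_\theta$ for the average over $\theta$. Since $\theta$ has density $3/\delta$,

$$
\mathbb E_\theta D_\theta(x)\le C_1\|h\|_1\ \text{ for every }x,\qquad
\mathbb E_\theta\,\mathrm{KL}(\mathbb P_0,\mathbb P_\theta)\le C_2N\|h\|_2^2 .
$$

We claim that, for any $\omega>0$,

$$
\inf_\theta D_\theta(\theta)\ge\omega,\quad \omega\ge8C_1\|h\|_1,\quad C_2N\|h\|_2^2\le\tfrac18
\qquad\Longrightarrow\qquad R\ge\frac{T\omega}4. \tag{4}
$$

To see this, let $S_\theta=\{x:D_\theta(x)>\omega/2\}$. Because $\theta$ maximizes $U_{G_0}$, every tax outside $S_\theta$ has regret at least $\omega/2$ under $G_\theta$. Markov's inequality gives $\mathbb E_\theta\mathbb P_0(x_i\in S_\theta)\le1/4$. By the inequalities of Pinsker and Jensen, the average total variation distance between $\mathbb P_0$ and $\mathbb P_\theta$ is at most $1/4$. Hence $\mathbb E_\theta\mathbb P_\theta(x_i\in S_\theta)\le1/2$ for each $i$, which proves (4).

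**The term $T^{2/3}$.** Take $h(u)=(w-|u|)^+$. Then $D_\theta(\theta)\ge\kappa(a-\delta)w$, $\|h\|_1=w^2$, $\|h\|_2^2\le w^3$ and $N\le T$. If $w$ is a sufficiently small multiple of $T^{-1/3}$, (4) applies and gives $R\ge cT^{2/3}$.

**The term $\Phi_T$.** Take $h\in\mathcal H$. The perturbations are now supported in $[a+u_0/2,\,a+u_1]$, where $U_{G_0}$ is below its maximum by a constant. Thus $N\le CR$. Also, $D_\theta(\theta)=\kappa\int h\,dW$.

Suppose first that $\|h\|_2^2\le c_1/R$, with $c_1$ small enough for the last condition in (4). Then either $\kappa\int h\,dW\le4R/T$, or

$$
\kappa\int h\,dW<8C_1\|h\|_1\le8C_1\|h\|_2\le CR^{-1/2}\le CR/T.
$$

The final step uses $R\ge cT^{2/3}$. In both cases $\int h\,dW\le CR/T$.

If $h\in\mathcal H$ has larger norm, apply this bound to $th$, where $t=(c_1/R)^{1/2}/\|h\|_2<1$, and use $1/t\le1/t^2$. We conclude that

$$
\int h\,dW\le C_3\frac RT\big(1+R\|h\|_2^2\big)\qquad\text{for all }h\in\mathcal H.
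$$

Lemma 2 with $n=C_3R^2/T$ now provides $F$ with $L(F)+V(F)/(4n)\le2C_3R/T$. Hence $TL(F)\le2C_3R$ and $V(F)\le8C_3^2R^3/T^2$. It follows that $\Phi_T(W,J)\le CR$. ∎

### A.2 Theorem 2 (Adversarial upper bound on regret)

**1. Discretization.** Let $\tilde v$ be $v$ rounded down to $\mathcal Z$. At a tax $z\in\mathcal Z$, the valuations $v$ and $\tilde v$ give the same feedback, and $U(z,v)\ge U(z,\tilde v)$.

If $x\in\mathcal X$ and $W(v-x)\ge j\varepsilon$ with $j\ge1$, then $x+w_j\le v$, and so $x+w_j\le\tilde v$. Thus $U(x,v)\le U(x,\tilde v)+\varepsilon$. Together with (1), this lets us assume that valuations lie in $\mathcal Z$ and that the comparison tax lies in $\mathcal X$, at a cost of $2\varepsilon T$ in regret.

In the rest of this proof, all demand functions come from distributions on $\mathcal Z$. They satisfy $G(y)=G(\lceil y\rceil)$ for $y\in[0,1]$, where $\lceil y\rceil$ denotes rounding up to $\mathcal Z$.

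**2. Sampling along the graph of demand.** Fix a demand function $\bar G$ and define

$$
s(y)=y+1-\bar G(y),\qquad Z(t)=\min\{z\in\mathcal Z:s(z)\ge t\}\quad\text{for }0\le t\le s(1).
$$

Note that $s(1)\le2$, and that $s(y')-s(y)\ge y'-y$ for $y'\ge y$.

**Lemma 3.** *Let $G$ be a demand function and $g=G-\bar G$. There is a 1-Lipschitz function $h:\mathbb R\to[0,1]$ with $h\ge g$ and*

$$
\|h\|_2^2\le6\int_0^{s(1)}g(Z(t))^2\,dt .
$$

*Proof.* We first show that

$$
g(Z(t))\ge g(y)-(s(y)-t)\qquad\text{for }y\in[0,1],\ 0\le t\le s(y). \tag{5}
$$

The point $z=Z(t)$ satisfies $z\le\lceil y\rceil$. If equality holds, then $g(z)=g(y)$. Otherwise $z<y$, so $G(z)\ge G(y)$ and $\bar G(z)-\bar G(y)\le s(y)-s(z)\le s(y)-t$. This proves (5).

Define $h(x)=\sup_y\,(g(y)-|x-y|)^+$. It is 1-Lipschitz, takes values in $[0,1]$, and dominates $g$. For $\tau>0$, the set $\{h>\tau\}$ is the union of the open intervals with center $y$ and radius $g(y)-\tau>0$.

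A compact subset of $\{h>\tau\}$ is covered by finitely many of these intervals. By the Vitali covering lemma, there are disjoint ones among them, with centers $y_j$ and radii $r_j$, whose threefold dilations still cover it. Its measure is therefore at most $6\sum_jr_j$.

If $y_j<y_k$, then $s(y_k)-s(y_j)\ge y_k-y_j\ge r_k$. So the intervals $(s(y_j)-r_j,\,s(y_j)]$ are disjoint. They lie in $[0,s(1)]$, because $r_j<g(y_j)\le1-\bar G(y_j)\le s(y_j)$. By (5), $g\circ Z>\tau$ on each of them. Consequently

$$
|\{h>\tau\}|\le6\,|\{g\circ Z>\tau\}|.
$$

Integrating against $2\tau\,d\tau$ proves the lemma. ∎

**3. A design that balances regret and information.**

**Lemma 4.** *There is a constant $C_0$, independent of $K$, with the following property. For every $\bar G$ there is a distribution $\pi$ on $\mathcal Z$ such that, for all demand functions $G$, all $x\in\mathcal X$ and all $F\in H^1(J)$,*

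$$
U_G(x)-\int U_{\bar G}\,d\pi\ \le\ C_0\big(\varepsilon+L(F)\big)+C_0\frac{1+V(F)}{\varepsilon^2}\int(G-\bar G)^2\,d\pi .
$$

*Proof.* Define the welfare gap $\Delta(y)=\max_{\mathcal Z}U_{\bar G}-U_{\bar G}(\lceil y\rceil)$. It is a left-continuous step function with values in $[0,1+W(1)]$ and total variation at most $2+W(1)$. Its absolute jumps define a measure $m$, of mass at most $2+W(1)$, such that

$$
\Delta(y)\le\Delta(x)+m([x,y))\qquad\text{for }x\le y.
$$

For $x\in\mathcal X$, put $p_x=\varepsilon^2/(\varepsilon+\Delta(x))$. Then $p_x\le\varepsilon$ and $p_x\Delta(x)\le\varepsilon^2$. Consider three measures on $\mathcal Z$:

- $\pi_1$ gives mass $p_x$ to each $x\in\mathcal X$.
- $\pi_2$ is the image under $\lceil\cdot\rceil$ of the density $\rho(y)=\max_{x\in\mathcal X,\,x<y}\,p_x\psi(y-x)$ on $(0,1]$.
- $\pi_3$ is the image under $Z$ of $\varepsilon\,dt$ on $[0,s(1)]$.

Their combined mass is at most $M=4+2\|\psi\|_1$. Let $\pi$ be $(\pi_1+\pi_2+\pi_3)/M$, with the remaining probability placed on a maximizer of $U_{\bar G}$ in $\mathcal Z$.

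*The cost of the design.* Directly from the definitions, $\int\Delta\,d\pi_1\le2\varepsilon$ and $\int\Delta\,d\pi_3\le C\varepsilon$. For $\pi_2$, monotonicity of $\psi$ gives $m([x,y))\,\psi(y-x)\le\int_{[x,y)}\psi(y-t)\,m(dt)$. Therefore

$$
\Delta(y)\rho(y)\le\varepsilon^2\sum_{x\in\mathcal X,\,x<y}\psi(y-x)+\varepsilon\int_{[0,y)}\psi(y-t)\,m(dt).
$$

The right side integrates to at most $(4+W(1))\|\psi\|_1\varepsilon$. In total, $\int\Delta\,d\pi\le C\varepsilon$.

*Decomposition.* Put $g=G-\bar G$ and $I=\int g^2d\pi$, so that $\int g^2d\pi_k\le MI$ for $k=1,2,3$. By Assumption 2, the left side in the lemma is at most

$$
C\varepsilon-\Delta(x)+\Big[|g(x)|+\int_0^1|g(x+u)|\,\psi(u)\,du\Big]+\int_{J'}g(x+u)\,dW(u). \tag{6}
$$

*The regular part.* The measure $\pi_1$ gives $g(x)^2\le MI/p_x$. The measure $\pi_2$ gives $\int_0^1 g(x+u)^2\psi(u)\,du\le MI/p_x$. By Cauchy–Schwarz, the bracket in (6) is at most

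$$
C\sqrt{I/p_x}=C\sqrt{(\varepsilon+\Delta(x))\,I/\varepsilon^2}\ \le\ \varepsilon+\Delta(x)+C' I/\varepsilon^2 .
$$

*The irregular part.* Lemma 3 provides $h\ge g$ with $\|h\|_2^2\le6MI/\varepsilon$. Fix a Lipschitz function $\chi$ with $\mathbf 1_{J'}\le\chi\le\mathbf 1_J$, and put $\phi(u)=\chi(u)h(x+u)$. Then $\phi\ge0$, it vanishes outside $J$, and $|\phi'|\le C$. Integrating by parts as in (3), the last term of (6) is at most

$$
\int\phi\,dW\le C\,L(F)+\|h\|_2\sqrt{V(F)}\le C\,L(F)+\varepsilon+\frac{3M\,V(F)\,I}{2\varepsilon^2}.
$$

On substituting both estimates into (6), the terms $\Delta(x)$ cancel and the lemma follows. ∎

**4. The value of the convex program.** Set $1/\eta=C_0(1+V(F))/(2\varepsilon^2)$. We claim that, for every $q$ with full support,

$$
\inf_{\pi,Q}\Lambda(\pi,Q;q)\le C_0(\varepsilon+L(F)). \tag{7}
$$

Replace the maximum over $(x,v)$ by a maximum over distributions $\xi$ on $\mathcal X\times\mathcal Z$. Apply Sion's theorem in the convex variables of Section 3.2. It then suffices to find a suitable pair $(\pi,Q)$ for each fixed $\xi$.

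Let $\bar G$ be the demand function of $v$ under $\xi$, let $G^x$ be its conditional version given $x$, and let $\xi_1$ be the law of $x$. Take $\pi$ from Lemma 4. Let $Q_{z,y}$ be the conditional law of $x$ given $\mathbf 1(v\ge z)=y$, chosen arbitrarily if this event has probability zero. For each $z$, Bayes' rule gives

$$
\mathbb E_\xi\log\frac{Q_{z,\mathbf 1(v\ge z)}(x)}{q(x)}
=\mathrm{KL}(\xi_1,q)+\mathbb E_\xi\,\mathrm{KL}\big(G^x(z),\bar G(z)\big)
\ge2\,\mathbb E_\xi\big(G^x(z)-\bar G(z)\big)^2 .
$$

The $\xi$-average of the objective is therefore at most

$$
\mathbb E_\xi\Big[U_{G^x}(x)-\int U_{\bar G}\,d\pi-\frac2\eta\int(G^x-\bar G)^2d\pi\Big].
$$

By Lemma 4, this is at most $C_0(\varepsilon+L(F))$. Mixing $\pi$ and $Q$ with uniform distributions gives them full support, and changes the $\xi$-average arbitrarily little. This proves (7).

**5. Summing over periods.** Fix $x\in\mathcal X$. By (7) and Step 1 of the algorithm,

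$$
\mathbb E\big[U(x,v_i)-U(x_i,v_i)\big]\le C_0(\varepsilon+L(F))+\varepsilon+\frac1\eta\,\mathbb E\log\frac{q_{i+1}(x)}{q_i(x)} .
$$

The logarithms telescope to at most $\log(K+1)$. Including the discretization error, regret is at most

$$
C\big(T/K+T\,L(F)+(1+V(F))K^2\log(K+1)\big).
$$

If $T\ge(1+V(F))\log T$, the choice $K=\big\lceil(T/[(1+V(F))\log T])^{1/3}\big\rceil$ gives the theorem. Otherwise the theorem follows from the trivial bound $(1+W(1))T$. ∎

### A.3 Theorem 3 (Lower bound on regret for the concave case)

For $g$ vanishing beyond $1$, we have $P_g(x)=\int_x^1g(y)W'(y-x)\,dy$. Since $W$ is $C^2$, this gives $\operatorname{Lip}(P_g)\le C\|g\|_\infty$. If $g$ is also Lipschitz with $g(1)=0$, then $P_g'=P_{g'}$, and so

$$
\operatorname{Lip}(P_g')\le C\operatorname{Lip}(g). \tag{8}
$$

Both estimates hold on any interval $[x_1,1]$, because $P_g(x)$ depends only on values of $g$ to the right of $x$.

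**Uniform valuations.** For $G_1(x)=1-x$, we have

$$
U_{G_1}'(x)=1-2x-W(1-x),\qquad -2\le U_{G_1}''\le-1.
$$

Since $W(1)<1$ and $W(1/2)>0$, the maximizer $x_0$ lies in $(0,1/2)$.

**A distant perturbation that changes the slope.** Choose $u^*\in(0,1/2)$ with $W''(u^*)\ne0$. Let $B\subset(x_0,1)$ be a small compact interval around $x_0+u^*$. There is a smooth function $k$ supported in $B$ with

$$
U_k'(x_0)=-\int k(y)W''(y-x_0)\,dy>0.
$$

By (8), we may scale $k$ so that $|k'|\le1/2$ and $\operatorname{Lip}(U_k')\le1$. Then $G_1\pm k$ are demand functions with concave welfare, and their welfare slopes at $x_0$ have opposite signs.

**Flattening the top.** For small $d>0$, let $\zeta=(U_{G_1}-U_{G_1}(x_0)+d^2)^+$. Its support is an interval $A=[l,r]$ with $x_0/2<l<x_0<r<\min B$. Moreover, $\|\zeta\|_\infty\le d^2$ and $\operatorname{Lip}(\zeta)\le Cd$.

On $[x_0/4,1]$, consider the Volterra equation of the second kind

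$$
xg(x)+P_g(x)=-\zeta(x).
$$

Its Neumann series gives a continuous solution with $\|g\|_\infty\le Cd^2$ that vanishes on $[r,1]$. The equation then gives $\operatorname{Lip}(g)\le Cd$. On $[x_0/4,l]$ we have $g=-P_g/x$, so (8) gives $\operatorname{Lip}(g')\le Cd$ there.

Multiply $g$ by a fixed smooth cutoff that equals $0$ on $[0,x_0/4]$ and $1$ on $[x_0/2,1]$. Call the result $\tilde g$, and set $G_0=G_1+\tilde g$. For small $d$, this is a demand function with density at least $1/2$.

On $[x_0/2,1]$ we have $U_{G_0}=\min\{U_{G_1},\,U_{G_1}(x_0)-d^2\}$, which is concave. On $[0,l]$ we have $\operatorname{Lip}(U_{\tilde g}')\le Cd\le1$, so $U_{G_0}$ is concave there too. These intervals overlap. Hence $U_{G_0}$ is concave on $[0,1]$, maximal on $A$, and strictly smaller on $B$. We now fix $d$.

**Two hypotheses.** Let $G_\pm=(1-\varepsilon)G_0+\varepsilon(G_1\pm k)$. Both have concave welfare and density at least $1/2$.

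Under $G_+$, every tax $x\le x_0$ is worse by at least $c\varepsilon$ than a fixed point of $A$ slightly to the right of $x_0$. Under $G_-$, the symmetric statement holds for $x\ge x_0$. For $\varepsilon$ below a constant, every tax in $B$ has regret at least $c$ under both.

Let $R$ be the larger of an algorithm's two regrets. The demand functions differ only on $B$, and by $O(\varepsilon)$. The relative entropy between the two laws of the history is therefore at most $C\varepsilon^2R$.

If this bound exceeds $1/2$, then $R\ge c\varepsilon^{-2}$. Otherwise Pinsker's inequality gives $\mathbb P_+(x_i\le x_0)+\mathbb P_-(x_i>x_0)\ge1/2$ for all $i$, so $R\ge c\varepsilon T$. Taking $\varepsilon$ to be a small multiple of $T^{-1/3}$ proves the theorem. ∎

### A.4 Theorem 4 (Upper bound on regret for the concave case)

For $x>0$, one period yields a bounded unbiased estimate of $U_G(x)$. Draw $u$ from the probability measure $(x\delta_0+dW)/(x+W(1))$, where $\delta_0$ is the point mass at zero. If $x+u\le1$, post $x+u$ and record $x+W(1)$ times the response. Otherwise post any tax and record $0$.

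Start from the interval $[0,1]$. In each stage, estimate welfare at the lower and upper quartiles $x'<x''$ of the current interval, using $n$ periods for each. Discard the outer quarter adjacent to the point with the smaller estimate.

Let $e$ be the sum of the two absolute estimation errors. If the left quarter is discarded, then $U_G(x')-U_G(x'')\le e$. Concavity gives $U_G(x)\le U_G(x')+e/2$ for each discarded $x$. The other case is symmetric. So the supremum of $U_G$ over the current interval falls by at most $C/\sqrt n$ per stage, in expectation.

After $S=\lceil\log_{4/3}T\rceil$ stages, the interval has length at most $1/T$. Post its left endpoint in all remaining periods. By (1), regret is at most $C(Sn+TS/\sqrt n+1)$. Take $n=\lceil T^{2/3}\rceil$. ∎

### A.5 Corollary 2 (Rates for particular objectives)

**Part 1.** Take $J=[-1,2]$, $J'=[0,1]$, and $F(u)=w^{-1}\int_u^{u+w}W$. Then $L(F)\le wW(1)$ and $V(F)\le W(1)^2/w$. Apply Theorem 2 with $w=(\log T/T)^{1/4}$.

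**Part 2.** Assumption 2 holds for every $J$, with $\psi$ the left derivative of $W$ in the concave case and a constant in the Lipschitz case. Take any $J\subset(0,1)$ and $F=W$, which is Lipschitz on $J$. Theorem 2 gives the upper bound, and Theorem 1 gives the lower bound.

**Part 3.** Since $W_\alpha'(0)=\alpha\beta/\ell<1$, Assumption 1 holds for all small $a$. Choose $a<1-\ell$, and choose $J\subset(0,1-a)$ with $\ell$ in its interior. Assumption 2 holds with a constant $\psi$. If $\alpha>1/2$, take $F=W_\alpha$.

For $\alpha\le1/2$, let $F$ interpolate $W_\alpha$ linearly on $[\ell-w,\ell]$ and equal it elsewhere. Then $L(F)\le Cw^{1+\alpha}$. If $\alpha=1/2$, then $V(F)\le C\log(1/w)$, and we take $w=1/T$. If $\alpha<1/2$, then $V(F)\le Cw^{2\alpha-1}$, and $w=T^{-1/(4+\alpha)}$ gives $\Phi_T\le CT^{3/(4+\alpha)}$.

For the reverse inequality when $\alpha<1/2$, apply (3) to $h(u)=(w-|u-\ell|)^+$, with the same $w$ and $T$ large. For every $F\in H^1(J)$,

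$$
cw^{1+\alpha}\le\int h\,dW_\alpha\le L(F)+w^{3/2}\sqrt{V(F)} .
$$

Hence $L(F)\ge cw^{1+\alpha}$ or $V(F)\ge cw^{2\alpha-1}$. In either case $TL(F)+T^{2/3}V(F)^{1/3}\ge cT^{3/(4+\alpha)}$. Corollary 1 completes the proof.

**Part 4.** A jump at $\ell$ gives $\int h\,dW\ge cw$ for the same function $h$, so the preceding argument applies with $\alpha=0$.

For the second statement, suppose that $\Phi_T/T^{2/3}$ is bounded along a subsequence. There are then functions $F_T$ converging to $W$ in $L^1(J)$ with $V(F_T)$ bounded. A subsequence of their derivatives converges weakly in $L^2(J)$, and the limit is the distributional derivative of $W$. So $W$ agrees almost everywhere with an element of $H^1(J)$. If it does not, then $\Phi_T/T^{2/3}\to\infty$, and Theorem 1 gives the claim. ∎
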